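\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the shortest cycle of non-preemptive periodic schedules:\\
exponential lower bounds and a sharp uniprocessor speed threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline schedules of periodic tasks are usually stored as tables of one hyperperiod. We study what this convention costs for independent non-preemptive tasks with offsets and constrained deadlines. On one processor the cost is exactly a factor two in speed. Every feasible system has a table of one hyperperiod at speed $2$, whereas at any lower speed no fixed number of hyperperiods is enough. On several identical processors the same lower bound holds, and speed $4$ suffices. At any fixed speed below $7/6$, some feasible systems of $n$ tasks have no cycle shorter than $2^{\Omega(n)}$ hyperperiods, whichever scheduler is used, even with one processor and one common period. On one processor $2^n$ hyperperiods always suffice. The same construction shows that feasibility is PSPACE-complete in the strong sense.
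\end{abstract}

\section{Introduction}

\subsection{Simulation intervals and scheduling tables}

The releases and deadlines of a periodic task system repeat every hyperperiod $H$, but its schedule need not. Grolleau, Goossens and Cucu-Grosjean~\cite{GGC13,GGC16} observed that a scheduler can postpone work from one hyperperiod to the next and so produce a longer cycle. They proved that, in discrete time, a feasible schedule of a deterministic memoryless scheduler reaches a cycle by time
\begin{equation}\label{eq:ggc}
H\prod_{i=1}^n\bigl(\max(O_i+D_i-T_i,0)+1\bigr),
\end{equation}
where $O_i$, $D_i$ and $T_i$ are the offsets, deadlines and periods. Their bound allows structural constraints such as non-preemption and mutual exclusion, and one of its intended uses is the construction of offline schedules.

An offline designer is free to choose the schedule, so the relevant quantity is the \emph{shortest} feasible cycle. Common practice is to search only for tables of length $H$~\cite{BS89,MH21}. Are longer cycles just a habit of badly chosen schedulers, or can the tasks force them? If they can, how much faster must the platform be before one hyperperiod is enough? We study these questions for non-preemptive tasks.

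\subsection{Task systems and schedules}

A task system consists of $n$ independent non-preemptive tasks. Task $\tau_i$ has four integer parameters: an offset $O_i\ge0$, an execution time $C_i$, a relative deadline $D_i$ and a period $T_i$. Deadlines are \emph{constrained} throughout the paper: $1\le C_i\le D_i\le T_i$. For $k\ge0$, the $k$th job of $\tau_i$ has the \emph{window} $[O_i+kT_i,\,O_i+kT_i+D_i]$. We write $W_j$ and $C_j$ for the window and the execution time of a job $j$. Let $H=\mathrm{lcm}(T_1,\dots,T_n)$ and $O^{\max}=\max_iO_i$.

\begin{definition}[Schedule]
A schedule at speed $s\ge1$ on $m$ identical processors gives each job $j$ a processor and an open interval $E_j\subseteq W_j$ of length $C_j/s$. Intervals on the same processor are disjoint. A system is \emph{feasible} if it has a schedule at speed $1$.
\end{definition}

Thus all our schedules meet their deadlines. Start times are real numbers, and idle time may be inserted freely.

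\begin{definition}[Cycle and table]
A schedule has a \emph{cycle of $K$ hyperperiods} if, for all but finitely many jobs, the job of the same task released $KH$ later starts exactly $KH$ later. It is a \emph{table of $K$ hyperperiods} if this holds for every job and the two jobs also use the same processor.
\end{definition}

Our upper bounds produce tables. Our lower bounds exclude even cycles, so they allow any transient phase and any assignment of processors.

\subsection{Existing results in the uniprocessor context}

For independent preemptive tasks the convention costs nothing: EDF is optimal, and $O^{\max}+2H$ time units suffice to exhibit a cycle of length $H$~\cite{LM80}. Choquet-Geniet and Grolleau~\cite{CG04} obtain cycles of length $H$ also with non-preemptive parts, for schedulers that insert a limited amount of idle time. This does not say that such a scheduler succeeds on every feasible system.

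Non-preemptive periodic feasibility is known to be strongly NP-hard~\cite{JSM91}. PSPACE-completeness is known for periodic versions of several NP-complete problems~\cite{Orlin81}, for cyclic routing~\cite{HO15} and for pinwheel scheduling~\cite{Pin26}. In the last two problems each deadline is measured from the previous execution. Here all windows are fixed in advance.

\subsection{Existing results in the multiprocessor context}

For preemptive global EDF with constrained deadlines, a cycle of length $H$ appears by time $O^{\max}+(1+\sum_iC_i)H$~\cite{GM10}. The general bound~\eqref{eq:ggc} is refined in~\cite{LBFR20}. These results bound the time that a scheduler takes to repeat itself, and give no lower bound for the best schedule. In cyclic scheduling with precedence constraints and a throughput objective, it is known that repeating a single iteration can be suboptimal~\cite{HM95}.

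\paragraph*{This research}
We prove the following for non-preemptive tasks with constrained deadlines.
\begin{itemize}
\item Every feasible system has a table of one hyperperiod at speed $2$ if $m=1$, and at speed $4$ for any $m$ (Theorem~\ref{th:upper}).
\item For every $m$, every $s<2$ and every $K$, some feasible system has no cycle of at most $K$ hyperperiods at speed $s$ (Theorem~\ref{th:threshold}). Hence $2$ is the exact threshold on one processor.
\item For fixed $m$ and $s<7/6$, the shortest cycle can be $2^{\Omega(n)}$ hyperperiods. Feasibility is PSPACE-complete, and the hardness survives this speedup (Theorem~\ref{th:exp}).
\item On one processor, every feasible system has a table of at most $2^n$ hyperperiods at speed $1$ (Theorem~\ref{th:2n}).
\end{itemize}
We know of no earlier exponential lower bound that holds for all schedules in this model, and of no earlier speedup bound for the restriction to one hyperperiod.

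\subsection{Organization of the paper}

Section~\ref{sec:example} gives a feasible system that needs two hyperperiods. Section~\ref{sec:results} proves the four theorems. Section~\ref{sec:discussion} discusses their use and their limits.

\section{Motivational example}\label{sec:example}

Take one processor and twelve tasks of period $H=2245$. Three tasks with $C_i=D_i=1$ cut each hyperperiod into three free intervals, or \emph{bins}, $X$, $Y$ and $Z$, of lengths $1108$, $117$ and $1017$. The other nine tasks are listed below. Each window runs from the start of one bin to the end of another, and a prime denotes the next hyperperiod.
\begin{center}
\begin{tabular}{l|cccccc}
execution times & $1$ & $2$ & $3$ & $1000,\ 1005$ & $100,\ 107$ & $10,\ 14$\\\hline
window & $X$ to $Y$ & $Y$ to $Z$ & $Z$ to $X'$ & $X$ to $Z$ & $Y$ to $X'$ & $Z$ to $Y'$
\end{tabular}
\end{center}

Suppose that a schedule at speed $1$ has a cycle of one hyperperiod. Eventually the three bins hold one job of each of these tasks. The execution times and the bin lengths both sum to $2242$, so all bins are full. The jobs $1000$ and $1005$ must be split between $X$ and $Z$. Then $100$ and $107$ must be split between $X$ and $Y$, and then $10$ and $14$ between $Y$ and $Z$. This leaves two ways to fill each bin:
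\begin{center}
\begin{tabular}{l|ccc}
 & $X$ & $Y$ & $Z$\\\hline
type I & $1000+107+1$ & $100+14+1+2$ & $1005+10+2$\\
type II & $1005+100+3$ & $107+10$ & $1000+14+3$
\end{tabular}
\end{center}
The job of length $1$ is executed once, so $X$ and $Y$ have different types. The jobs of lengths $2$ and $3$ impose the same on $Y,Z$ and on $Z,X$. This is impossible.

However, alternating the two types along the sequence $X,Y,Z,X',Y',Z',\dots$ places every job exactly once in its window. The system is therefore feasible, with a table of two hyperperiods.

\section{General results on the shortest cycle}\label{sec:results}

\subsection{One hyperperiod on faster processors}

We fold two hyperperiods of a feasible schedule onto one and use the additional speed to remove the overlaps. For this purpose we extend every task into the past, so that its jobs are indexed by all integers. The added jobs are deleted at the end. A \emph{class} is a job together with its translates by multiples of $H$ in the same task. The \emph{load} of a family of intervals is the largest number of them that share a point.

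In a uniprocessor schedule, the execution interval of a job never contains the window of another. This observation also underlies the relaxations in~\cite{CGKN04,BCKPSS07}. Our first lemma shows that, under this condition, load can be traded for speed without loss.

\begin{lemma}\label{lem:merge}
Let $\mathcal J$ be a union of finitely many classes. Suppose that each $j\in\mathcal J$ has an open interval $E_j\subseteq W_j$ of length $C_j$, and that translating a job by $H$ translates its interval by $H$. Suppose also that
\begin{enumerate}
\item[(i)] the intervals $E_j$ have load at most $w$, and
\item[(ii)] there are no $i,j\in\mathcal J$ with $W_i\subseteq E_j$.
\end{enumerate}
Then $\mathcal J$ has an $H$-periodic schedule on one processor of speed $w$.
\end{lemma}

\begin{proof}
Assume that $\mathcal J$ is not empty. We first enlarge the intervals so that their left ends and their right ends come in the same order. Write $E_j=(a_j,b_j)$ and put
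\[
\rho(t)=\max_{j\in\mathcal J}\ \min(t-a_j,\ b_j-t).
\]
The function $\rho$ is $H$-periodic and $1$-Lipschitz. Hence $t-\rho(t)$ and $t+\rho(t)$ are nondecreasing.

Fix $j$, and enlarge the closure of $E_j$ continuously until it becomes $W_j$. Compare the half-length of this interval with the value of $\rho$ at its centre. At the beginning, the half-length is at most that value, because of the term $j$ in the maximum. At the end it is at least that value, since otherwise $W_j$ would lie in some $E_i$, contrary to (ii). So equality holds at some stage. This gives a point $t_j$ such that
\[
E_j\subseteq[\ell_j,u_j]\subseteq W_j,\qquad\text{where }\ell_j=t_j-\rho(t_j),\quad u_j=t_j+\rho(t_j).
\]
Choose $t_j$ for one job of each class and translate it to the others.

Number the jobs by the integers in order of $t_j$, breaking ties by a fixed order of the classes. Then both $\ell_j$ and $u_j$ are nondecreasing in $j$. Define
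\[
f_j=\sup_{i\le j}\Bigl(\ell_i+\frac{C_i+C_{i+1}+\dots+C_j}{w}\Bigr).
\]
The intervals $E_i,\dots,E_j$ all lie in $[\ell_i,u_j]$, so by (i) their total length is at most $w(u_j-\ell_i)$. Therefore $f_j\le u_j$. The definition also gives $f_j-C_j/w=\max(\ell_j,f_{j-1})$. Hence the intervals $(f_j-C_j/w,\,f_j)$ are disjoint and lie in their windows. The construction commutes with translation by $H$.
\end{proof}

On several processors we must also distribute the jobs. We use the levels of Kierstead and Trotter~\cite{KT81}, built in order of length so that they respect inclusion.

\begin{lemma}\label{lem:levels}
A finite family of open intervals of load at most $m$ can be partitioned into levels $1,\dots,m$ so that
\begin{enumerate}
\item[(a)] level $1$ has load at most $1$, and every level has load at most $2$;
\item[(b)] if $E\subsetneq E'$, then $E$ has a lower level than $E'$.
\end{enumerate}
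\end{lemma}

\begin{proof}
Make passes $h=1,\dots,m$. In pass $h$, scan the intervals not yet accepted in order of nondecreasing length. Accept an interval, and give it level $h$, if the load of all accepted intervals stays at most $h$. Pass $m$ accepts all that remain.

An interval of level $h$ contains a \emph{witness}, that is, a point covered by $h-1$ intervals of lower levels. This is trivial for $h=1$, and for $h>1$ it is the reason why the interval was rejected in pass $h-1$. No other interval of level $h$ contains this witness. Among three intervals with a common point, one lies in the union of the other two. They therefore cannot have the same level, which proves (a).

Let $E\subsetneq E'$, and let $h$ be the level of $E$. The interval $E$ comes before $E'$ in the scanning order. In each pass before $h$, the point that causes the rejection of $E$ also causes that of $E'$. In pass $h$, once $E$ is accepted its witness is covered $h$ times, so $E'$ is rejected again. This proves (b).
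\end{proof}

\begin{theorem}\label{th:upper}
Consider a system of non-preemptive tasks with constrained deadlines. Suppose that the jobs whose windows lie in $[O^{\max},O^{\max}+2H]$ can be scheduled on $m$ processors at speed $1$, as is the case if the system is feasible. Then the system has a table of one hyperperiod on $m$ processors, at speed $2$ if $m=1$ and at speed $4$ if $m\ge2$.
\end{theorem}

\begin{proof}
Let $\mathcal J_0$ be this set of jobs and $\sigma$ a schedule for it. Apply Lemma~\ref{lem:levels} to the execution intervals of $\sigma$. Every class has a job released in $[O^{\max},O^{\max}+H)$, and this job belongs to $\mathcal J_0$ because $D_i\le H$. In each class, choose as \emph{representative} a job of $\mathcal J_0$ whose level is smallest. Give every job $j$ of the class the corresponding translate $E_j$ of the representative's interval. Let $\mathcal J_h$ be the union of the classes whose representative has level $h$, for $1\le h\le m$.

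A point has at most two translates by multiples of $H$ in the open interval $(O^{\max},O^{\max}+2H)$. By Lemma~\ref{lem:levels}(a), the intervals of $\mathcal J_h$ thus have load at most $4$, and at most $2$ when $h=1$.

Suppose that $W_i\subseteq E_j$ with $i,j\in\mathcal J_h$. Translating both jobs, we may assume that $j$ is a representative. Then $i\in\mathcal J_0$, and its execution interval in $\sigma$ is strictly contained in $E_j$. By Lemma~\ref{lem:levels}(b), its level is less than $h$. This contradicts the choice of the representative of its class.

Lemma~\ref{lem:merge} now schedules $\mathcal J_h$ on processor $h$, for each $h$.
\end{proof}

\subsection{From periodic packings to task systems}

Both lower bounds use bins separated by tight unit jobs, as in Section~\ref{sec:example}. This device goes back to Garey and Johnson~\cite{GJ79}. We need a version that tolerates faster processors.

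\begin{definition}[Bin system]
A \emph{round} is a finite sequence of bins with positive rational capacities. Rounds $0,1,2,\dots$ are identical and follow one another. There are finitely many \emph{item types}. Each has a positive rational size and a \emph{range} of consecutive bins. The range starts in round $0$, contains at most as many bins as a round, and includes a bin of capacity at least the size. The $k$th item of the type, for $k\ge0$, has this range shifted by $k$ rounds.

A \emph{$\lambda$-packing} places every item in a bin of its range, so that the total size in each bin is at most $\lambda$ times its capacity. It has \emph{cycle $K$} if, for every type and all large $k$, item $k+K$ is placed exactly $K$ rounds after item $k$.
\end{definition}

We call a task system for $m$ processors \emph{simple} if it consists of tasks with one common period and $m-1$ further tasks with $O_i=0$ and $C_i=D_i=T_i=1$. For $m=1$ this just means that all periods are equal.

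\begin{lemma}\label{lem:bins}
Let $m\ge1$ and $1\le s<\lambda<2$. For every bin system there is a simple task system for $m$ processors such that
\begin{enumerate}
\item[(a)] if the bin system has a $1$-packing, the task system is feasible;
\item[(b)] every schedule at speed $s$ yields a $\lambda$-packing, which has cycle $K$ if the schedule has a cycle of $K$ hyperperiods.
\end{enumerate}
It has one task for each bin of a round, one for each item type, and $m-1$ more.
\end{lemma}

\begin{proof}
Choose an integer $\Lambda$ that clears the denominators of all sizes and capacities and satisfies $\Lambda p(1/s-1/\lambda)\ge1$ for every size $p$. Lay out the bins from time $0$. A bin of capacity $c$ becomes an interval of length $\Lambda c$, followed by a unit slot. Let $H$ be the length of a round.

Each of these unit slots is the window of a \emph{separator} task with $C_i=D_i=1$ and period $H$. An item type of size $p$ becomes a task with execution time $\Lambda p$ and period $H$, whose window runs from the start of its first bin to the end of its last. Its deadline is at most $H$. Finally, add the $m-1$ tasks of period $1$.

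For (a), give each task of period $1$ its own processor and follow the packing on the remaining one.

For (b), note that a unit job with a unit window is running at the midpoint of that window, because $s<2$. Call the instants $\frac12,\frac32,\frac52,\dots$ \emph{ticks}. At every tick, $m-1$ processors are taken by the tasks of period $1$. So at most one item job runs at any tick, and none runs at the tick of a separator.

The job of an item of size $p$ runs at no fewer than $\Lambda p/s-1\ge\Lambda p/\lambda>0$ consecutive ticks. These ticks all lie in one bin of its range, and we place the item there. A bin of capacity $c$ contains $\Lambda c$ ticks, so the sizes placed in it sum to at most $\lambda c$. The bin of an item is determined by the start time of its job, so cycles are preserved.
\end{proof}

\subsection{No bounded cycle below speed two}

In the next construction, one large item must enter one of $P$ gates in every round, where it displaces small items. The contrast between one large item and many small ones is familiar from integrality gaps for unrelated machines~\cite{VW14}. Here each gate absorbs the displaced items slowly, over $P$ rounds, so it can be used only rarely.

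The difficulty is that items which wait for the next round pass over all the other gates and could use their spare capacity. To make this negligible, we pass the displacement through bins of slowly increasing capacity. This preserves the number of displaced items while increasing their volume.

\begin{lemma}\label{lem:gates}
Let $1<\lambda<2$ and let $P\ge2$ be an integer. There is a bin system that has a $1$-packing, and in which every $\lambda$-packing with cycle $K$ satisfies $K\ge(2-\lambda)P/2$.
\end{lemma}

\begin{proof}
\emph{Construction.} A round consists of \emph{stations} $r=1,\dots,P$. Each station is a \emph{gate}, which is a bin of capacity $1$, followed by \emph{layers} of bins. We define the stations in order.

Let $V_r$ be $P$ plus the total capacity of the layers of stations $1,\dots,r-1$. Choose a multiple $M=M_r$ of $P$ such that
\begin{equation}\label{eq:M}
M\ge 2^{r+1}PV_r .
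\end{equation}
Since $\lambda<2$, there are $L=L_r\ge3$ and rational numbers
\begin{equation}\label{eq:c}
\frac1M=c_0=c_1\le c_2\le\dots\le c_{L-1}=c_L=2^{-r}
\quad\text{with}\quad \lambda c_t<2c_{t-1}\quad(1\le t\le L).
\end{equation}
Station $r$ has layers $1,\dots,L$. Layer $t$ consists of $M$ bins of capacity $c_t$, except that layer $L$ has $M+M/P$ such bins.

In every round, the station has groups $0,\dots,L$ of $M$ items each. The items of group $t$ have size $c_t$. Each group has a \emph{home} and a \emph{destination}, and its range runs from the first bin of its home to the last bin of its destination:
\begin{center}
\begin{tabular}{l|ll}
group & home & destination\\\hline
$0$ & the gate & layer $1$\\
$t$, for $1\le t<L$ & layer $t$ & layer $t+1$\\
$L$ & layer $L$ & layer $L-1$ of the same station in the next round
\end{tabular}
\end{center}
Every round also has one \emph{large} item, of size $1$, whose range is the whole round.

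\emph{A $1$-packing.} Consider station $r$ in round $k$, and let $i=(k-r)\bmod P$. Put the large item in its gate if $i=0$. Send the following numbers of items to their destinations, and leave the others at home:
\begin{itemize}
\item from each of the groups $0,\dots,L-2$, all $M$ items if $i=0$, and none otherwise;
\item from group $L-1$, exactly $M-iM/P$ items;
\item from group $L$, exactly $M-(i+1)M/P$ items.
\end{itemize}
The gate receives total size $1$. Each of the layers $1,\dots,L-2$ receives $M$ items. If $i=0$, layer $L-1$ receives only the $M$ items of group $L-2$. If $i>0$, it receives $iM/P$ items of group $L-1$ and at most $M-iM/P$ items from the previous round. Layer $L$ receives $(M-iM/P)+(i+1)M/P=M+M/P$ items. So every item sent to a layer can have a bin to itself, and it fits by~\eqref{eq:c}.

\emph{The lower bound.} Take a $\lambda$-packing with cycle $K$. The bins of $K$ consecutive, sufficiently late rounds contain exactly $K$ items of each type. Large items fit only in gates, since every other capacity is at most $1/2$. Let $r$ be a station whose gate holds a large item in one of these rounds. We count the $K(L+1)M$ items of station $r$ according to where they lie.
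\begin{itemize}
\item \emph{In the layers of station $r$.} Only groups $t-1$, $t$ and $L$ of this station have layer $t$ in their range, and their sizes are at least $c_{t-1}$. By~\eqref{eq:c}, a bin of the layer holds at most one such item. This accounts for at most $K(LM+M/P)$ items.
\item \emph{Elsewhere, from group $0$.} These items lie in the gate of station $r$. It holds at most $M$ of them in each round, and at most $(\lambda-1)M$ when it holds the large item. This accounts for at most $KM-(2-\lambda)M$ items.
\item \emph{Elsewhere, from group $L$.} These items have size $2^{-r}$. They do not fit in the layers of stations $r+1,\dots,P$, whose capacities are at most $2^{-r-1}$. The gates and the layers of stations $1,\dots,r-1$ have total capacity $V_r$ per round. By~\eqref{eq:M}, this accounts for at most $K\lambda2^rV_r\le KM/P$ items.
\end{itemize}
The other groups cannot leave the layers of station $r$. Summing the three bounds gives
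\[
K(L+1)M\le K(L+1)M+\frac{2KM}{P}-(2-\lambda)M,
\]
which is the claim.
\end{proof}

\begin{theorem}\label{th:threshold}
Let $m\ge1$, $1\le s<2$ and $K\ge1$. There is a simple system of non-preemptive tasks with constrained deadlines that is feasible on $m$ processors, and none of whose schedules on $m$ processors at speed $s$ has a cycle of at most $K$ hyperperiods.
\end{theorem}

\begin{proof}
Choose $\lambda\in(s,2)$ and an integer $P>2K/(2-\lambda)$. Apply Lemma~\ref{lem:bins} to the bin system of Lemma~\ref{lem:gates}.
\end{proof}

\subsection{Exponential cycles and PSPACE-completeness}

Let $\varphi(x,y)$ be a CNF formula in two vectors of $N$ Boolean variables, with no empty clause. A \emph{run} of $\varphi$ is an infinite sequence $x^0,x^1,\dots$ such that $\varphi(x^k,x^{k+1})$ holds for all $k$. Deciding whether a given formula has a run is PSPACE-complete. This is Orlin's theorem on Periodic SAT~\cite{Orlin81}; see also~\cite[Theorem~2.7]{Pin26}.

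We encode runs by packings. As in the hardness proofs for assignment with interval restrictions~\cite{MJ20,MPR22}, a bit is carried by two items of slightly different sizes. The conflict between one item of size $2$ and two of size $1$ is that of~\cite{LST90,EKS14}. We organize the bits in two stacks and a register, which lets them pass from round to round.

\begin{lemma}\label{lem:formula}
From $\varphi$ one can construct in polynomial time a bin system, with all sizes and capacities in $\{1,\dots,6\}$, such that:
\begin{enumerate}
\item[(a)] if $\varphi$ has a run, there is a $1$-packing;
\item[(b)] for $\lambda<7/6$, every $\lambda$-packing yields a run of $\varphi$, which is eventually $K$-periodic if the packing has cycle $K$.
\end{enumerate}
If $\varphi$ has $O(N)$ clauses of bounded length, and the indices of the variables in each clause differ by $O(1)$, then there are $O(N)$ bins per round and $O(N)$ item types.
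\end{lemma}

\begin{proof}
\emph{The program.} Consider three stores of literals: two stacks $A$ and $B$, and a register $R$ that holds at most one entry. We allow five kinds of steps, each with a \emph{demand} that is used below.
\begin{center}
\begin{tabular}{l|l|c}
step & effect & demand\\\hline
move & remove an entry from one store and insert it in another & $1$\\
copy & remove the entry of $R$ and push two copies on $B$ & $2$\\
guess & push a fresh variable and its negation on $B$ & $1$\\
test & pop the literals of a clause from $B$ & $1$\\
drop & remove an entry & $0$
\end{tabular}
\end{center}
Read $A$ from bottom to top, and then $B$ from top to bottom, as a tape whose head is between the stacks. One move shifts the head. The three moves $B\to R$, $B\to A$, $R\to B$ exchange two neighbouring entries. A move to $R$ followed by a copy duplicates an entry.

At the start of round $k$, the stores $A$ and $R$ are empty and the tape holds $x^k_1,\neg x^k_1,\dots,x^k_N,\neg x^k_N$. The round executes the following program.
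\begin{enumerate}
\item Sweep to the right end of the tape, guessing $x^{k+1}_v$ next to the two entries for $x^k_v$, for each $v$.
\item For each clause of $\varphi(x^k,x^{k+1})$, duplicate its literals, gather the duplicates by exchanges, and test them.
\item Drop the entries for $x^k$ and return the head to the left end.
\end{enumerate}
Apart from the superscripts, this is the same sequence of steps in every round. Its length is polynomial. Under the last hypothesis of the lemma its length is $O(N)$, if the clauses are treated in order of position on the tape.

\emph{The bin system.} Create one bin for each removal and each insertion, in the order in which they occur. The stay of an entry in a store is a \emph{wire}. Its \emph{left end} is the bin of its insertion, its \emph{right end} is the bin of its removal, and its \emph{label} is the literal. Each wire has the items listed below, whose range runs from its left end to its right end.
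\begin{center}
\begin{tabular}{c|c|c}
store & capacity of each end & sizes of the items\\\hline
$A$ & $6$ & $5$ and $6$\\
$B$ & $4$ & $3$ and $4$\\
$R$ & $2$ & $2$
\end{tabular}
\end{center}
The entries present at the start of round $0$ have no items. Each store is empty at some point of the program, so no range is longer than a round. In addition, a step of demand $d$ has $d$ items of size $1$, whose range consists of the bins of that step.

A wire is \emph{proper} in a packing if its items lie at its ends, with at most one at each end. One end is then full. The other end is \emph{open}: it has room $1$ for a stack wire and room $2$ for a register wire. A proper wire is \emph{on} if its right end is open, and \emph{off} otherwise.

If all the wires of a step are proper, its unit items fit exactly when the open ends among its bins have total room at least its demand. For the five kinds of steps, this means:
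\begin{itemize}
\item move or copy: if an inserted wire is on, then the removed wire is on;
\item guess: the two inserted wires are not both on;
\item test: at least one removed wire is on;
\item drop: no condition.
\end{itemize}

\emph{Proof of (a).} Given a run, make every wire proper, and on exactly when its label is true. All the conditions above hold. The right ends of the initial entries hold no wire item, which only leaves more room.

\emph{Proof of (b).} Since $\lambda c<c+1$ for $c\le6$, a $\lambda$-packing is a $1$-packing. We first show that, from round $2$ on, every bin is an end of a proper wire.

Items of $A$-wires fit only in $A$-bins, one per bin. By the stack discipline, every $A$-bin strictly inside the range of an $A$-wire is an end of a wire nested within it. By induction on the length of the range, those bins are taken by their own items, and so the outer wire is proper. Thus all $A$-wires are proper, and every $A$-bin has room at most $1$ for other items.

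Items of $B$-wires therefore fit only in $B$-bins, one per bin. The same induction shows that every $B$-wire inserted in round $0$ or later is proper. From round $1$ on, every $B$-bin is an end of such a wire and has room at most $1$ for other items. The item of an $R$-wire inserted in round $1$ or later must then lie in an $R$-bin. The only such bins in its range are its ends, so this wire is proper too.

For $k\ge2$, declare $x^{k+1}_v$ true if the positive wire of its guess in round $k$ is on, and false otherwise. By the conditions for guess, move and copy, every wire that descends from such a guess and is on has a true label. By the condition for test, $\varphi(x^k,x^{k+1})$ holds for all $k\ge3$. So $x^3,x^4,\dots$ is a run. Its values are read from the positions of the items, so it is eventually $K$-periodic if the packing has cycle $K$.
\end{proof}

\begin{lemma}\label{lem:states}
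Feasibility belongs to PSPACE. If a system is feasible, its extension into the past has a schedule at speed $1$ whose start times are periodic with period $KH$, for some integer $K\ge1$.
\end{lemma}

\begin{proof}
All parameters are integers, so rounding every start time down preserves a schedule at speed $1$. At an integer time $t$, use a state as in~\cite{GGC13}. It records the remaining work of each task, together with $t$ if $t<O^{\max}$ and $(t-O^{\max})\bmod H$ otherwise. A transition executes at most $m$ jobs for one time unit, including all jobs that have started and not finished, and misses no deadline.

The system is feasible exactly when a cycle of this finite graph is reachable. States have polynomially many bits and transitions can be checked in polynomial time. Reachability of a cycle is thus decidable in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. The length of a cycle is a multiple of $H$, and repeating it in both directions gives the required schedule.
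\end{proof}

\begin{theorem}\label{th:exp}
Fix $m\ge1$ and $1\le s<7/6$. Consider simple systems of non-preemptive tasks with constrained deadlines on $m$ processors.
\begin{enumerate}
\item[(a)] For every $N$ there is a feasible system of $O(N)$ tasks such that, whenever a schedule at speed $s$ has a cycle of $K$ hyperperiods, $K$ is a multiple of $2^N$.
\item[(b)] It is PSPACE-hard to distinguish feasible systems from systems that have no schedule at speed $s$.
\end{enumerate}
Both statements hold with execution times bounded by a constant and with $H=O(n)$. In particular, feasibility is PSPACE-complete in the strong sense, even with one processor and one period.
\end{theorem}

\begin{proof}
Fix $\lambda\in(s,7/6)$, and apply Lemma~\ref{lem:formula} followed by Lemma~\ref{lem:bins}. The scale $\Lambda$ depends only on $s$ and $\lambda$. Hence execution times are at most $6\Lambda$ and $H=O(n)$. If $\varphi$ has a run, the system is feasible. Otherwise it has no schedule at speed $s$. Orlin's theorem gives (b), and Lemma~\ref{lem:states} gives membership in PSPACE.

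For (a), take the variables $e_0,z_0,e_1,z_1,\dots,e_{N-1},z_{N-1}$, in this order, and use primes for the next assignment. Let $\varphi$ express
\[
e_0=1,\qquad z_v'=z_v\oplus e_v\quad(0\le v<N),\qquad e_{v+1}=z_v\wedge e_v\quad(0\le v<N-1).
\]
This takes $O(N)$ clauses of at most three literals, each on nearby variables. The formula has a run. In every run the $e_v$ are carries, and the binary number $z$ increases by $1$ modulo $2^N$ at each step. Every eventual period of a run is therefore a multiple of $2^N$.
\end{proof}

On one processor, part (a) is optimal up to the constant in the exponent.

\begin{theorem}\label{th:2n}
Every system of $n$ non-preemptive tasks with constrained deadlines that is feasible on one processor has a table of at most $2^n$ hyperperiods at speed $1$.
\end{theorem}

\begin{proof}
Take a schedule as in Lemma~\ref{lem:states} with $K$ smallest. Let $S_k$ be the set of tasks that have a job which starts before $kH$ and has its deadline after $kH$. Let $b_k\ge0$ be the work that remains at time $kH$ on jobs started before $kH$. Both sequences have period $K$.

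If $K>2^n$, then $S_u=S_v$ for some $0\le u<v<K$. Replacing $(u,v)$ by $(v,u+K)$ if necessary, we obtain
\[
S_u=S_v,\qquad b_v\le b_u,\qquad 0<v-u<K.
\]
Consider the jobs that start in $[uH,vH)$. They execute within $[uH+b_u,\,vH+b_v]$, so their translates by multiples of $(v-u)H$ do not overlap.

The jobs of $\tau_i$ that start before $kH$ are those with deadline at most $kH$, and one more exactly when $\tau_i\in S_k$. Since $S_u=S_v$, the jobs considered include exactly $(v-u)H/T_i$ consecutive jobs of $\tau_i$. Their translates therefore schedule every job exactly once. This contradicts the minimality of $K$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph*{Application of the main results}
An exhaustive search over tables of one hyperperiod is not an exact feasibility test for non-preemptive tasks with offsets. Neither is a search over any fixed number of hyperperiods. On one processor, Theorems~\ref{th:upper} and~\ref{th:threshold} show that each of these tests has speedup factor exactly $2$. Lengthening the table by a fixed factor does not improve the worst case.

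Theorem~\ref{th:upper} needs only a schedule for the jobs of $[O^{\max},O^{\max}+2H]$, and its proof does not use the integrality of execution times. Any method that schedules this finite set at speed $\alpha$ thus gives a table at speed $2\alpha$ on one processor, or $4\alpha$ on several.

The uniprocessor results also apply to preemptive tasks that all hold one common exclusive resource from start to completion, on any number of processors. The intervals during which jobs hold the resource are disjoint, and each job can be executed without interruption at the start of its interval. Mutual exclusion alone can therefore force exponential cycles.

\paragraph*{Comparison with existing bounds}
For the systems of Theorem~\ref{th:exp}(a), the bound~\eqref{eq:ggc} is $2^{O(n\log n)}$ hyperperiods, while every cycle has $2^{\Omega(n)}$ hyperperiods. So the exponential dependence on $n$ in~\cite{GGC13} cannot be removed by a good choice of scheduler. It is not caused by large numbers either, since $H=O(n)$. Theorem~\ref{th:2n} is independent of the numerical parameters, but it concerns the best schedule and does not replace~\eqref{eq:ggc} as a simulation interval for a given scheduler.

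\paragraph*{Tightness}
For $m\ge2$, we have only located the speed needed for one hyperperiod between $2$ and $4$. For $7/6\le s<2$, we have shown that the shortest cycle is unbounded, but not that it is exponential in $n$: the systems of Theorem~\ref{th:threshold} have very many tasks. Our lower bounds use deadlines shorter than periods, and our upper bounds do not cover arbitrary deadlines.

\section{Conclusion}

For non-preemptive periodic tasks with offsets and constrained deadlines, a long cycle can be the only way to meet all deadlines. On one processor, the shortest table has $2^{\Theta(n)}$ hyperperiods in the worst case, and deciding whether any table exists is PSPACE-complete. Doubling the speed always brings the table of a feasible system down to one hyperperiod, and no smaller speedup guarantees any fixed length. The exact threshold on several processors remains open, as does the growth of the shortest cycle at speeds between $7/6$ and $2$.

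\end{document}
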